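# Four-Dimensional Lattice Polytopes with Fast Optimization Are Shadows of Subexponential Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NP-hardness of quadratic programming with one negative eigenvalue rests on a small linear program whose projection onto a plane has exponentially many vertices. We ask which polytopes of low dimension are such projections. We show that if 4-polytopes $P_n\subset\mathbb R^4$ have $n$-bit integer vertices, and linear optimization over them takes polynomial time, then $P_n$ is the projection of a polytope with $2^{o(n)}$ facets. The same statement is false in $\mathbb R^5$. The proof also shows, with no computational hypothesis, that a 4-polytope with $n$-bit integer vertices has fatness at most $2^{o(n)}$.

**Key words.** Extended formulation, quadratic programming, nonnegative rank, 4-polytope.

## 1. Introduction

A problem with few nonlinear variables sees its feasible region only through a projection of low dimension, or *shadow*. A concave quadratic program with $k$ negative eigenvalues can be written as

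$$\min\; z-w_1^2-\cdots-w_k^2\quad\text{s.t. } (w,z)\in P,$$

where $P\subset\mathbb R^{k+1}$ is a shadow of the feasible polyhedron. Pardalos and Vavasis [15] proved NP-hardness for $k=1$ by writing $O(n^2)$ constraints whose shadow touches the parabola $z=w^2$ in $2^n$ integer points.

This raises the question of which shadows a small linear program can cast. The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that projects onto $P$. Call $P$ an *$n$-bit polytope* if its vertices are integer points with coordinates of absolute value at most $2^n$. Some $n$-bit polygons have extension complexity $2^{\Omega(n)}$, by a counting argument [8]. The natural candidates are therefore the polytopes over which linear optimization is easy.

In this paper we prove that in dimension four, which corresponds to three concave directions, all of these candidates have subexponential extension complexity. If one can optimize over $n$-bit 4-polytopes $P_n$ in time polynomial in $n$ and the length of the objective, then $\operatorname{xc}(P_n)=2^{o(n)}$ (Theorem 3). This is an existence statement, and we do not give an algorithm that writes the linear program. An example shows that the statement fails in dimension five.

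The proof has a purely geometric consequence. Let $f_i$ be the number of $i$-dimensional faces of a 4-polytope. Its *fatness* is $(f_1+f_2)/(f_0+f_3)$, and the best general upper bound we know is $O(f_0^{1/3})$; see [5], [6]. We show that $n$-bit 4-polytopes have fatness $2^{o(n)}$ (Theorem 2). This is $f_0^{o(1)}$ when the coordinates are bounded by a polynomial in $f_0$.

Small formulations are known for special families, such as regular polygons [1], [8] and cyclic polytopes on consecutive integers [2]. The bounds for arbitrary polygons [17] and random polytopes [13] are powers of the number of vertices, which can be $2^{\Theta(n)}$. When the dimension grows, fast optimization does not imply a small formulation [16], although it does give a representation as a difference of two small linear programs [12]. The link between circuits and nonnegative rank comes from Hrubeš [11]. Our Lemma 4 is a version of his theorem with an absolute constant in place of a small $\epsilon$, at a quasi-polynomial cost.

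## 2. Main Construction

In this section we study pairs consisting of a point and a valid inequality that is almost tight at it. We show that after a short exchange of messages, the holder of the point and the holder of the inequality can choose the same change of coordinates, and that this change magnifies their relative slack. The properties needed are established in three lemmas, and the result is Theorem 1. Constants in $O(\cdot)$ are absolute in this section.

Identify $x\in\mathbb R^4$ with $(1,x)\in\mathbb R^5$, and put $e=(1,0,0,0,0)$. A closed convex cone $C\subset\mathbb R^5$ is *$r$-round* if it is generated by a body $X\subset\mathbb R^4$ lying between the balls of radii $1/r$ and $r$ about the origin. The dual cone $C^*$ is then $r$-round as well, and we call its base $Y$. Thus
$$\langle x,y\rangle=1+x\cdot y\ge0\qquad(x\in X,\ y\in Y).$$
*Round* means 5-round. We fix a round cone $C$; no parameter below depends on it. For vectors, $p\le q$ means $q-p\in C$. Definitions made for $X$ apply to $Y$ with $C^*$ in place of $C$.

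A *$\rho$-tube* is the set of points within distance $\rho$ of a line in $\mathbb R^4$. Among the points $x+\rho e$ with $x\in X$, choose a maximal set of *centers* such that no two satisfy $p/2\le p'\le2p$. Assign each $x$ to a center $p$ with
$$p/2\le x+\rho e\le2p.$$
The resulting classes are the *$\rho$-cells*. They are a form of the Macbeath regions used in [7].

**LEMMA 1.** *For $\rho\le1/2$ there are $O(\rho^{-4})$ cells. A set of diameter $O(\rho)$ meets $O(1)$ of them, and a $\rho$-tube meets $O(\log(1/\rho))$.*

*Proof.* Let $z$ be interior to $C$, let $a\ge1$, and put $I=\{v:-z\le v\le z\}$. For centers $p$ with $z/a\le p\le az$, the sets $p+I/(4a)$ are disjoint and lie in $(a+1)I$. By volume, the number of such centers is bounded in terms of $a$.

If $x,x'\in X$ and $|x-x'|\le a\rho$, then $x+\rho e\le(5a+1)(x'+\rho e)$. This proves the second claim, and the first follows.

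The part of a tube inside $X$ lies within $2\rho$ of a segment $[x,x']\subset X$. Divide $[0,1]$ into $O(\log(1/\rho))$ intervals, on each of which either $\lambda$ varies by at most $\rho$, or both $\lambda$ and $1-\lambda$ vary by a factor of at most two. On each interval the points $(1-\lambda)x+\lambda x'+\rho e$ are within a constant factor of each other in the order $\le$. □

Define the *caps*
$$Y_t(x)=\{y\in Y:\langle x,y\rangle\le t\},\qquad X_t(y)=\{x\in X:\langle x,y\rangle\le t\}.$$
Fix $A\ge3$. With a small scale $\rho$ we associate
$$u=\rho^5,\qquad t=u^A.$$

Suppose $Y_{\sqrt t}(x)$ is nonempty. After a signed permutation of the coordinates we have $x_4\ge1/20$. Writing $\bar y=(y_1,y_2,y_3)$, we get
$$\langle x,y\rangle=x_4\,(y_4-b_x(\bar y)),$$
where $b_x$ is affine with bounded coefficients.

Call $x$ *thick* if the projection of $Y_{\sqrt t}(x)$ to the first three coordinates contains a cube of the grid $c_0u\mathbb Z^3$, where $c_0$ is a small absolute constant. Otherwise call $x$ *flat*. In the flat case the projection has width $O(c_0u)$. So, after permuting the first three coordinates and writing $\theta(y)=(y_1,y_2)$, we have
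$$|y_3-a_x(\theta(y))|\le u\quad\text{for all } y\in Y_{\sqrt t}(x), \tag{1}$$
where $a_x$ is affine with bounded coefficients. The signed permutation used is the *chart* of $x$. Points with an empty cap count as flat and play no role.

The body $Y$ lies above the graph of every $b_x$. Hence, if $x$ and $x'$ have the same chart,
$$|y-y'|=O(|\bar y-\bar y'|+r)\quad\text{for } y\in Y_r(x),\ y'\in Y_r(x'). \tag{2}$$

Part (b) of the next lemma says that flat caps cannot cross. This is where dimension four is essential.

**LEMMA 2.** *For small $\rho$ the following hold.*

(a) *The thick points can be divided into $O(u^{-3})$ sets of diameter $O(\sqrt t/u)$.*

(b) *Let $x,x'$ be flat with the same chart. On $\theta(Y_t(x))\cap\theta(Y_t(x'))$, either $a_x-a_{x'}\ge-3u$ everywhere or $a_x-a_{x'}\le3u$ everywhere.*

(c) *Let $p_1,p_2,p_3\in Y_t(x)$ span a triangle whose altitudes are at least $d\ge u$. There is a line through $x$ such that every $x'\in X$ with all $\langle x',p_j\rangle\le\epsilon$ lies within $O((\epsilon+t)/d)$ of it. The same holds with $X$ and $Y$ exchanged.*

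*Proof.* (a) Group the thick points by chart and cube. Within a group, (2) gives $b_x-b_{x'}=O(\sqrt t)$ on the cube. The coefficients of $b_x$ and $b_{x'}$ therefore differ by $O(\sqrt t/u)$, and so do $x$ and $x'$.

(b) Suppose the difference exceeds $3u$ at one point and is below $-3u$ at another. Lift these two points to $p,q\in Y_t(x)$ and to $p',q'\in Y_t(x')$. By (1), $p_3-p_3'>u$ and $q_3-q_3'<-u$. So for some $\lambda=\Omega(u)$ in $(0,1)$, the points
$$y=\lambda p+(1-\lambda)q,\qquad y'=\lambda p'+(1-\lambda)q'$$
satisfy $\bar y=\bar y'$. By (2), $\langle x',y\rangle=O(t)$. Since $\langle x',q\rangle\ge0$, we get $\langle x',p\rangle=O(t/u)\le\sqrt t$. Now (1) applies to $p$ for both $x$ and $x'$. This gives $|a_x-a_{x'}|\le2u$ at $\theta(p)$, a contradiction.

(c) Let $c\in\mathbb R^3$ be a unit vector and put $v=\sum c_jp_j\in\mathbb R^4$. Since $x\cdot p_j=-1+O(t)$, we have $|\sum c_j|=O(|v|+t)$. Subtracting $\sum c_j$ from $c_1$ gives coefficients $c_j'$ with sum zero, and for these $|\sum c_j'p_j|\ge d\max|c_j'|$. Hence $d=O(|v|+t)$, and so $|v|=\Omega(d)$.

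Thus the matrix with rows $p_j$ has least singular value $\Omega(d)$. Take the line through $x$ orthogonal to the $p_j$, and use $(x'-x)\cdot p_j=O(\epsilon+t)$. □

Fix $\eta>0$, and call $y$ *wide* if $X_t(y)$ lies in no $\eta$-tube. The next lemma is the main geometric step.

**LEMMA 3.** *Fix $\eta,\gamma>0$, and let $\rho$ be sufficiently small. Each flat $x$ and each wide $y$ can be given a list of at most $\rho^{-\gamma}$ $\rho$-tubes such that, whenever $\langle x,y\rangle\le t$, either $y$ lies in a tube listed by $x$ or $x$ lies in a tube listed by $y$.*

*Proof.* We will choose $\beta>0$ small in terms of $\gamma$, and then $\omega$ large in terms of $\beta$ and $\gamma$. The construction proceeds in rounds, simultaneously for all flat $x$. Each $x$ owns a family of *pieces*. Initially it owns one, the set of wide points of $Y_t(x)$.

For a nonempty piece $G$, let $Q$ be the closed convex hull of $\theta(G)$. If $Q$ has width at most $\rho^2$, then $G$ lies in a $\rho$-tube, by (1) and the formula for $b_x$. We put this tube on the list of $x$ and retire the piece.

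For the other pieces, let $Q^-$ be the image of $Q$ under the homothety of ratio $1-1/\omega$ about its centroid $c$. For affine $f$, put $\|f\|_Q=\max_Q|f|$. Then
$$\|f\|_Q\le2\|f\|_{Q^-},\qquad\text{and}\qquad \|f\|_Q\le6f(c)\ \text{ if } f\ge0\text{ on }Q^-. \tag{3}$$
A round has three steps.

*Step 1: few shapes pass through a given $y$.* Let $\lambda$ be the diameter of $Q$, and let $w$ be its extent perpendicular to a chosen diameter. The area of $Q$ is at least $\lambda w/2$. The points of $G$ whose position along the diameter is within $\lambda/\omega$ of an end form two new pieces. The hull of each has area at most $2/\omega$ times that of $Q$. Call the other points of $G$ *central*.

Let $y$ be central, and lift the ends of the diameter to $p,q\in Y_t(x)$. Some convex combination of $p$ and $q$, with both weights at least $1/\omega$, is within $O(w)$ of $y$. Therefore $\langle x',p\rangle$ and $\langle x',q\rangle$ are $O(\omega w)$ for every $x'\in X_t(y)$.

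Since $y$ is wide, $X_t(y)$ contains a triangle with altitudes at least $\eta$. By Lemma 2(c), $p$ and $q$ lie within $O(\omega w/\eta)$ of a line through $y$ that depends only on $y$. Hence $Q$ lies in a rectangle with sides $O(\lambda)$ and $O(\omega w/\eta)$. This rectangle is determined by $y$, the chart, and the values of $\lambda,w$ rounded to powers of two. The set $Q$ fills an $\Omega(\eta/\omega)$ fraction of it.

The convex subsets of a square that fill a given fraction of it form a compact family. So for fixed $y$, the pairs $(x,G)$ in which $y$ is central fall into at most $K(\eta,\omega)\log^2(1/\rho)$ *classes*, where any two members of a class have the same chart and hulls satisfying $Q^-\subset Q'$.

*Step 2: the list of $y$.* In each class fix one member, and use its norm $\|\cdot\|=\|\cdot\|_Q$ on the three-dimensional space of affine functions. By (3), the norms of the other members are within a factor of two of it.

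Consider the $N=\Theta(\log(1/\rho))$ powers of two $h$ from a large absolute constant down to $\rho^4$. Call $h$ *active* for a member $(x,G)$ if the class has a member $(x',G')$ with
$$h/2<\|a_{x'}-a_x\|\le h.$$
Call the member *poor* if at most $\beta N$ scales are active, and *rich* otherwise.

Fix a set of $k$ scales, and consider the members with exactly these active scales. Take a group of them whose functions $a_x$ have diameter at most $h$. If $h$ is inactive, the diameter is already at most $h/2$. If $h$ is active, the group splits into at most $9^3$ groups of diameter at most $h/2$. For small $\beta$, the poor members therefore fall into at most
$$\sum_{k\le\beta N}\binom Nk9^{3k}\le\rho^{-\gamma/2}$$
groups of diameter at most $\rho^4$.

The points $x$ of one group lie in a $\rho$-tube. To see this, fix a member $(x,G)$. The set $Q^-$ contains a triangle with altitudes $\Omega(\rho^2)$, whose vertices we lift to $p_1,p_2,p_3\in Y_t(x)$. For any other $x'$ in the group, the same vertices lift to $Y_t(x')$. By (1) and (2), these lifts are within $O(\rho^4)$ of the $p_j$. Thus $\langle x',p_j\rangle=O(\rho^4)$, and Lemma 2(c) puts $x'$ within $O(\rho^2)$ of a fixed line.

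We add these tubes to the list of $y$, and delete $y$ from the pieces of the poor members.

*Step 3: the remaining points lie in few strips.* Fix $(x,G)$ and a scale $h$. For each central $y\in G$ whose class makes $h$ active for $(x,G)$, choose a witness $x'$ and put $f_y=a_{x'}-a_x$. Then
$$h/4\le\|f_y\|_Q\le2h,\qquad |f_y(\theta(y))|\le2u.$$
The projected caps of $x$ and of all the witnesses contain $Q^-$. By Lemma 2(b), each $f_y$ is at least $-3u$ on $Q^-$ or at most $3u$ on $Q^-$. We treat the first kind; the second is symmetric.

Choose $f$ among these functions with $f(c)$ within $u$ of the infimum. Apply Lemma 2(b) to the witnesses of $f$ and $f_y$. Either $f\le f_y+3u$ on $Q^-$, or $f-f_y+3u\ge0$ on $Q^-$. In the latter case (3) gives $\|f-f_y\|_Q=O(u)$. In both cases
$$-3u\le f\le f_y+O(u)\quad\text{on }Q^-.$$
Evaluate this at the image of $\theta(y)$ under the homothety. Passing to the image changes $f$ and $f_y$ by $O(h/\omega)$, and $u\le h/\omega$ for small $\rho$. We obtain
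$$|f(\theta(y))|=O(1/\omega)\,\|f\|_Q.$$

Choose affine coordinates in which $Q$ lies between concentric discs of radii one and two. We have shown that, for each scale and each sign, the points $\theta(y)$ lie in a strip of width $O(1/\omega)$.

There are at most $2N$ strips, and each point left in $G$ lies in at least $\beta N$ of them. A maximal $1/\omega$-separated subset of these points has $O(\omega^2)$ elements, so greedy selection covers it with $O(\beta^{-1}\log\omega)$ strips. Widened by $1/\omega$ on each side, these strips cover all the points. They define the remaining new pieces.

*Counting.* A round replaces each piece by $O(\beta^{-1}\log\omega)$ pieces, and multiplies the area of the hull by $O(1/\omega)\le\omega^{-1/2}$. An unretired piece has area $\Omega(\rho^4)$. So there are at most $9\log(1/\rho)/\log\omega$ rounds, and for large $\omega$ each $x$ lists at most $\rho^{-\gamma}$ tubes.

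Each $y$ lists at most $\rho^{-\gamma/2}$ tubes per class and round. For small $\rho$, this is at most $\rho^{-\gamma}$ in total. □

**THEOREM 1.** *For each $\delta\in(0,1)$ there are positive numbers $\tau,v_1,\dots,v_m$ with $\sum v_i^\delta\le1/16$ and the following property. For every round cone $C$, the pairs $(x,y)\in C\times C^*$ with $|x|,|y|\le1$ can be partitioned into product sets $X_i\times Y_i$, $1\le i\le m$, possibly empty. On these there are invertible matrices $T_i(x)$ and $T_i'(y)$ such that:*

(a) $|T_i(x)x|\le1/2$ *and* $|T_i'(y)^{-\top}y|\le v_i/2$;

(b) $T_i(x)=T_i'(y)$ *whenever* $\langle x,y\rangle\le2\tau$;

(c) *each of these matrices maps $C$ to a 2-round cone, and it and its inverse have norm at most $1/\tau$.*

*Proof.* We describe a conversation between Alice, who holds $x$, and Bob, who holds $y$. Its transcripts partition the pairs into product sets.

Let $p$ be interior to $C$. John's theorem, applied to $\{y\in C^*:\langle p,y\rangle=1\}$, gives a matrix $T_p$ with $T_pp=e$ and $T_pC$ 2-round. Thus
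$$|T_px|=O(1)\ \text{ if }0\le x\le8p,\qquad |T_p^{-\top}y|=O(\langle p,y\rangle)\ \text{ if }y\in C^*. \tag{4}$$
If $p$ is the center of a $\rho$-cell, then $T_p$ and its inverse have norm $O(1/\rho)$.

Put $A=2+10/\delta$. We choose $\eta$ small, and then $\rho_1$ much smaller. Let $u_1,t_1$ be the parameters associated with $\rho_1$. Put $\rho_2=t_1/8$, with associated parameters $u_2,t_2$.

The players first say whether $|x|<\eta$ or $|y|<\eta$. If so, they use a suitable common multiple of $T_e$, with $v_i=O(\eta)$. Otherwise they rescale $x$ and $y$ to lie in $X$ and $Y$. This does not shorten either vector, and multiplies $\langle x,y\rangle$ by $O(\eta^{-2})$. It now suffices to obtain agreement on *close* pairs, those with $\langle x,y\rangle\le t_2$.

*The final exchange.* Suppose that Bob has a list of $L$ $\rho$-cells, with $\rho\ge t_2$, that contains Alice's cell whenever the pair is close. Number the cells by integers up to $O(\rho^{-4})$. Bob sends a prime of size $(L\log(1/\rho))^{O(1)}$ modulo which his listed numbers are distinct. Such a prime exists because the product of their differences has $O(L^2\log(1/\rho))$ prime factors. Alice sends the residue of her number.

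Alice uses a small constant multiple of $T_p$, where $p$ is her center. Bob does the same with the center $p$ of his matching cell, provided there is one and $\langle p,y\rangle\le4\rho$. Otherwise he uses $T_e/\rho$. For a close pair, $p\le2(x+\rho e)$ gives $\langle p,y\rangle\le4\rho$, so the matrices agree. By (4), we have $(L\log(1/\rho))^{O(1)}$ transcripts, each with $v_i=O(\rho)$.

The same holds with the roles reversed. In that case we apply (4) to $C^*$, take inverse transposes, and multiply by a small constant times $1/\rho$. Alice's default matrix is a small multiple of $T_e$.

There are three cases, which the players can distinguish with $O(1)$ bits.

*Case 1: $X_{t_2}(y)$ lies in an $\eta$-tube.* By Lemma 1, Bob has a list of $O(\log(1/\eta))$ $\eta$-cells, and the final exchange applies. Choose $\eta$ so that this case and the case of a short vector contribute at most $1/32$ to $\sum v_i^\delta$. In the remaining cases $y$ is wide at both scales.

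*Case 2: $x$ is thick at scale $\rho_k$, for $k=1$ or $2$.* Alice names her set in Lemma 2(a). Bob then has a list of $O(1)$ cells at scale $\sqrt{t_k}/u_k$. The contribution is
$$u_k^{-3}\,(\log(1/u_k))^{O(1)}\,u_k^{\delta(A/2-1)}=u_k^{2}(\log(1/u_k))^{O(1)},$$
which tends to zero with $\rho_1$.

*Case 3: $x$ is flat at both scales.* Lemma 3 gives lists to both players, whereas the final exchange needs a single list. We obtain one by using the lemma twice.

In each $\rho_2$-cell $\alpha$ that contains points flat at both scales, fix one such point $\hat x$. Let $\Lambda(\alpha)$ be the set of $\rho_1$-cells of $Y$ that meet the tubes listed by $\hat x$ at scale $\rho_1$. If $x\in\alpha$ and $(x,y)$ is close, then
$$\langle\hat x,y\rangle\le4(t_2+\rho_2)\le t_1.$$

Bob forms the union of $\Lambda(\alpha)$ over the cells $\alpha$ that meet his tubes at scale $\rho_2$. He sends a prime that distinguishes the number of his own $\rho_1$-cell from all other numbers in this union, together with his residue. Alice says whether $\Lambda(\alpha)$, for her own cell $\alpha$, has an element with that residue.

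Suppose she says no. Then $y$ is in no tube listed by $\hat x$ at scale $\rho_1$. For a close pair, $\hat x$ must lie in one of Bob's tubes at that scale. They make the final exchange with Alice using the $\rho_1$-cell of $\hat x$. This is allowed by (4), because its center $p$ satisfies $x\le4(\hat x+\rho_2e)\le8p$.

Suppose she says yes, and the pair is close. If $x$ lies in one of Bob's tubes at scale $\rho_2$, then the choice of prime forces Bob's cell to belong to $\Lambda(\alpha)$. Otherwise $y$ lies in one of Alice's tubes at scale $\rho_2$. So Alice lists $\Lambda(\alpha)$ and the $\rho_1$-cells meeting those tubes, and they make the reversed final exchange.

Case 3 has $(\rho_2^{-\gamma}\log(1/\rho_2))^{O(1)}$ transcripts, each with $v_i=O(\rho_1)$. Since $\rho_2=\rho_1^{5A}/8$, we can choose $\gamma$ in terms of $\delta$ so that its contribution also tends to zero with $\rho_1$.

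All bounds on numbers of transcripts and on norms are independent of $C$. We pad each case with empty sets and take $\tau$ small enough. □

## 3. Transforming a Circuit to a Linear Program

We now iterate Theorem 1. Constants in this section may depend on $\delta$ unless they are called absolute.

First we make the rules finite. Let $\zeta>0$ be small. The *type* of a round cone is the set of points of $\zeta\mathbb Z^5$ of norm at most two that it contains. Cones of the same type are within $O(\zeta)$ of each other inside the unit ball, and so are their duals. For each type, fix one cone of that type and apply Theorem 1 to it.

Partition $\mathbb R^5$ into cubes of side $\zeta$. To handle a vector $x$ of norm at most one in any round cone, we substitute a point of the fixed cone of the same type. This point has norm at most one, is within $O(\zeta)$ of $x$, and depends only on the type and the cube of $x$. We treat $y$ in the same way. Only finitely many matrices now occur. We replace them by close rational approximations and call them *labels*.

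For small $\zeta$, Theorem 1 gives the following.

- **(R1)** Membership in $X_i$ or $Y_i$, and the label there, depend only on $i$, the type and the cube.
- **(R2)** Each label maps its holder's cone to a round cone. Also $|T_i'(y)^{-\top}y|\le v_i$, and $|T_i(x)x'|\le1$ for every $x'$ in the cube of $x$.
- **(R3)** If the cones of the two players have the same type, then $(x,y)$ lies in exactly one $X_i\times Y_i$. If the labels there differ, then $\langle x',y\rangle\ge\tau$ for every $x'$ in the cube of $x$.

Let $P$ be an $n$-bit 4-polytope, with $n\ge2$, and let $C$ be the cone over it. Its vertices and facet inequalities give integer vectors $x\in C$ and $y\in C^*$ with $O(n)$ bits. The numbers $\langle x,y\rangle$ form the *slack matrix* of $P$.

Both cones contain a ball of radius $2^{-O(n)}$ about a unit vector. So there is a rational matrix $U_\emptyset$ with $O(n)$ bits such that $U_\emptyset C$ is round, $|U_\emptyset x|\le1$ for all vertices, and $|U_\emptyset^{-\top}y|\le\mu_\emptyset$ for all facets. Here $\mu_\emptyset=2^{c_1n}$ with $c_1$ absolute.

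For a word $\sigma=i_1\cdots i_j$, put $\mu_\sigma=\mu_\emptyset v_{i_1}\cdots v_{i_j}$. The words form a tree, which we cut off as soon as $\mu_\sigma<1/3$. Its depth is $O(n)$. Since $\sum_\sigma\mu_\sigma^\delta\le2\mu_\emptyset^\delta$, it has $O(2^{c_1\delta n})$ nodes.

To each node we attach a set $V_\sigma$ of vertices, a set $F_\sigma$ of facets, and matrices $U_\sigma(x)$ and $U_\sigma(y)$. At the root we take all vertices and facets, with the matrix $U_\emptyset$. Put
$$x_\sigma=U_\sigma(x)x,\qquad y_\sigma=U_\sigma(y)^{-\top}y.$$
A vertex $x\in V_\sigma$ belongs to $V_{\sigma i}$ if $x_\sigma\in X_i$ under the rules for its own cone $U_\sigma(x)C$. Its label $T$ there gives $U_{\sigma i}(x)=TU_\sigma(x)$. A facet is treated in the same way, using $y_\sigma/\mu_\sigma$ and $U_\sigma(y)C$.

By (R2), $|x_\sigma|\le1$ and $|y_\sigma|\le\mu_\sigma$. Each element of $V_\sigma$ or $F_\sigma$ has a *string* of $|\sigma|$ labels, which determines its matrix $U_\sigma$. If two strings agree, then $\langle x_\sigma,y_\sigma\rangle=\langle x,y\rangle$.

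**THEOREM 2.** *For every $\epsilon>0$ there is a constant $K$ such that every $n$-bit 4-polytope satisfies $f_1+f_2\le K2^{\epsilon n}(f_0+f_3)$.*

*Proof.* Take $\delta=\epsilon/c_1$, assuming $\epsilon<1$. By (R3) and induction, an incident vertex and facet reach a common leaf with equal strings. Conversely, equal strings at a leaf give $|\langle x,y\rangle|<1$, so the pair is incident by integrality.

The incidence graph is therefore a union of $O(2^{\epsilon n})$ graphs, each a vertex-disjoint union of complete bipartite graphs. Three facets share at most two vertices. So each of these graphs has at most $2(f_0+f_3)$ edges. Finally, a facet with $k$ vertices has at most $3k$ edges and $2k$ two-dimensional faces. □

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices with that sum. By Yannakakis's theorem [18], $\operatorname{xc}(P)$ is the nonnegative rank of the slack matrix. Nonnegative rank is subadditive, and it is submultiplicative under entrywise products. For a nonnegative matrix it is at most the number of distinct rows. All products of such matrices below are entrywise.

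We cannot afford to compare two strings exactly. We compare only their last few labels, and use the next lemma to control the resulting error. For a function $g$, let $\Delta_g(x,y)$ be the indicator of $g(x)\ne g(y)$.

**LEMMA 4.** *Fix a finite alphabet $\Sigma$. Let $g:\Sigma^j\to\Sigma$ be computed by a circuit with $M\ge2$ nodes, whose gates are arbitrary functions of two symbols. Let $g_1,\dots,g_j$ be the input coordinates. Then $6\sum_{k\le j}\Delta_{g_k}-\Delta_g$ has nonnegative rank at most $M^{O(\log M)}$.*

*Proof.* Write $B\preceq B'$ if $B'-B$ has nonnegative rank $M^{O(\log M)}$. We will add only polynomially many such inequalities. List the nodes in order as $g_1,\dots,g_M$, and put $\Delta_k=\Delta_{g_k}$.

Identify the nodes with distinct points of $\{0,1\}^d$, where $d=\lceil\log_2M\rceil$. Embed $\Sigma$ in a prime field $\mathbb F_q$ with $4Md\le q=M^{O(1)}$. Let $f_k^x$ be the multilinear polynomial with values $g_1(x),\dots,g_k(x)$ at the first $k$ nodes and zero elsewhere on $\{0,1\}^d$. Let $H_k(x,y)$ be the fraction of points of $\mathbb F_q^d$ at which $f_k^x$ and $f_k^y$ differ. Then $0\preceq H_k\preceq1$ and $H_0=0$.

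If the two polynomials differ at a point, they differ on at least a $1-1/q$ fraction of each axis-parallel line through it. The slack in this inequality depends on $x$ only through the restriction of $f_k^x$ to the line, so its nonnegative rank is at most $q^2$. Start at node $i\le k$, and average along the $d$ axes in turn. With $\kappa=1/(4M)$ we obtain
$$(1-\kappa)\Delta_i\preceq H_k.$$
In particular $\Delta_i\preceq2H_k$. Multiplying the displayed inequality by $\Delta_i$ gives
$$\Delta_i(1-H_k)\preceq\kappa\Delta_i\preceq2\kappa H_k.$$

If $g_k(x)=g_k(y)$, then $f_k^x-f_k^y=f_{k-1}^x-f_{k-1}^y$. Hence
$$H_k-H_{k-1}=\Delta_k(H_k-H_{k-1})\preceq\Delta_k(1-H_{k-1}).$$
For an input, the right side is $\preceq\Delta_k$. For a gate with arguments $g_i$ and $g_{i'}$, we have $\Delta_k\preceq\Delta_i+\Delta_{i'}$, so the right side is $\preceq4\kappa H_{k-1}$. Since $(1+1/M)^M<3$, it follows that $H_M\preceq3\sum_{k\le j}\Delta_k$. Finally, $\Delta_g\preceq2H_M$. □

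**THEOREM 3.** *For every $\epsilon>0$ there is a constant $K$ with the following property. Let $P$ be an $n$-bit 4-polytope. Suppose a Boolean circuit of size $s\ge n\ge2$ decides membership in $P$ for rational points with $Kn$-bit numerators and denominators. Then*
$$\operatorname{xc}(P)\le2^{\epsilon n}s^{K\log s}.$$
*In particular, if linear optimization over $n$-bit 4-polytopes $P_n$ takes time polynomial in $n$ and the length of the objective, then $\operatorname{xc}(P_n)=2^{o(n)}$.*

*Proof.* Take $\delta=\epsilon/c_1$, assuming $\epsilon<1$. Write $B\preceq B'$ if $B'-B$ has nonnegative rank $s^{O(\log s)}$. We will express the slack matrix as a nonnegative combination of $O(1)$ such differences for each node of the tree, which proves the bound.

Let $\ell$ be a constant to be chosen at the end. Let $\sigma^-$ be $\sigma$ with its last $\ell$ letters removed, or the empty word if $\sigma$ is shorter. Define the following indicator matrices, all zero outside $V_\sigma\times F_\sigma$:

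- $D_\sigma$, that the last labels differ;
- $B_\sigma$, that the types of the two cones differ;
- $E_\sigma$ and $E'_\sigma$, that the last $\ell+1$, respectively $\ell$, labels agree (all labels, if there are fewer).

Let $S_\sigma$ be the sum of $D_\pi$ over the nonempty prefixes $\pi$ of $\sigma$, including $\sigma$ itself. Put
$$W_\sigma=E_\sigma\,\langle x_\sigma,y_\sigma\rangle,\qquad Z_\sigma=E_\sigma(1-B_\sigma)\sum_iD_{\sigma i},$$
where $Z_\sigma$ is defined at internal nodes. The slack matrix is $W_\emptyset$. Each indicator has $O(1)$ distinct rows, so an entrywise inequality between boundedly many of them also holds in the sense of $\preceq$.

Let $g$ be a function of the string, with values in a fixed alphabet, that has a circuit of size $s^{O(1)}$. Restrict $\Delta_g$ to $V_\sigma\times F_\sigma$. Lemma 4 gives
$$\Delta_g\preceq6S_\sigma,\qquad E'_\sigma\Delta_g\preceq6S_{\sigma^-}. \tag{5}$$
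For the second inequality, multiply the conclusion of the lemma by $E'_\sigma$, which removes the last $\ell$ terms.

The type is such a function. It is found by testing $O(1)$ points $U_\sigma^{-1}z$, each with $O(n)$ bits, for membership in $C$. Thus (5) applies to $B_\sigma$.

*Internal nodes.* We claim that
$$W_\sigma-\sum_iW_{\sigma i}\ \succeq\ \tau\mu_\sigma Z_\sigma-3\mu_\sigma\,(E'_\sigma-E_\sigma+E'_\sigma B_\sigma). \tag{6}$$
Group the rows in $V_\sigma$ by their last $\ell+1$ labels, their type and the cube of $x_\sigma$. Group the columns likewise. By (R1), all indicators and all next labels are constant on each of the $O(1)$ blocks. On a block, the difference of the two sides is affine in $x_\sigma$. If it is nonnegative on the whole cube, then writing $x_\sigma$ as a convex combination of the 32 corners bounds its nonnegative rank. We check this in two cases.

Suppose the types differ. Then $Z_\sigma=0$, and the left side vanishes unless $E'_\sigma=1$. By (R2) and $\sum v_i\le1$, its absolute value on the cube is at most $3\mu_\sigma$. So (6) holds.

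Suppose the types agree. The block lies in exactly one child $\sigma i$. Equal labels preserve the inner product, so the left side is
$$(E_\sigma-E_{\sigma i})\,\langle x_\sigma,y_\sigma\rangle.$$
If the factor in front is $1$, then $Z_\sigma=1$ and (R3) applies. If it is $0$, then $Z_\sigma=0$. If it is $-1$, then $Z_\sigma=0$ and $E'_\sigma-E_\sigma=1$, while the inner product is at most $3\mu_\sigma$. This proves (6).

Since $E'_\sigma-E_\sigma\preceq S_{\sigma^-}$, inequalities (5) and (6) give
$$W_\sigma-\sum_iW_{\sigma i}\ \succeq\ \tau\mu_\sigma Z_\sigma-21\mu_\sigma S_{\sigma^-}. \tag{7}$$

*Leaves.* For a string with matrix $U$, let $\Pi$ be the orthogonal projection onto the span of
$$\{Uz:\ z\in\mathbb Z^5,\ \|Uz\|_\infty\le1\}.$$
Integer programming in fixed dimension takes polynomial time [14]. So $\Pi$ can be computed in polynomial time, by repeatedly seeking such a $z$ outside the span already found.

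Clearly $\Pi(x)x_\sigma=x_\sigma$. Also $\Pi(y)y_\sigma=0$, because $\langle z,y\rangle=\langle U_\sigma(y)z,y_\sigma\rangle$ is an integer of absolute value at most $\sqrt5/3$. Hence
$$\langle x_\sigma,y_\sigma\rangle=y_\sigma^\top\bigl(\Pi(x)-\Pi(y)\bigr)x_\sigma.$$

Write an entry of $\Pi$ as $p/q$, with integers $|p|\le q$ and $2^{b-1}\le q<2^b$. Here $b=n^{O(1)}$ is the same for all strings. We have
$$\frac{p(x)}{q(x)}-\frac{p(y)}{q(y)}=\frac{p(x)-p(y)}{q(x)}-\frac{p(y)}{q(y)}\cdot\frac{q(x)-q(y)}{q(x)}.$$
Expand $p+2^b$ and $q$ in binary. Then $\langle x_\sigma,y_\sigma\rangle/\mu_\sigma$ becomes a nonnegative combination of polynomially many matrices
$$\phi(x)\psi(y)\,(g(x)-g(y)),$$
where $|\phi|,|\psi|\le1$ and $g$ is one of these binary digits. The sum of the coefficients is bounded by an absolute constant.

Each such matrix is $\succeq-\Delta_g$, because
$$1\pm\phi\psi=\tfrac12(1+\phi)(1\pm\psi)+\tfrac12(1-\phi)(1\mp\psi).$$
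Multiply by $E_\sigma\preceq E'_\sigma$ and apply (5). For an absolute constant $c_2\ge21$, this gives
$$W_\sigma\succeq-c_2\mu_\sigma S_{\sigma^-}. \tag{8}$$

*Summation.* We have $D_{\sigma i}\preceq Z_\sigma+B_\sigma+S_\sigma$, and $B_\sigma\preceq6S_\sigma$ by (5). Therefore
$$S_{\sigma i}\preceq Z_\sigma+8S_\sigma. \tag{9}$$
Add (7) over the internal nodes and (8) over the leaves. The left sides telescope to $W_\emptyset$.

Now use (9) repeatedly to eliminate each $S_{\sigma^-}$. This introduces $Z_\pi$ only for ancestors $\pi$ lying $d>\ell$ levels above $\sigma$, with coefficient at most $8^d$. Since $\sum v_i\le1/16$, the final coefficient of $Z_\pi$ is at least
$$\mu_\pi\Bigl(\tau-c_2\sum_{d>\ell}\bigl(8\textstyle\sum_iv_i\bigr)^d\Bigr)\ge\mu_\pi\,(\tau-c_22^{-\ell}).$$
Choose $\ell$ to make this nonnegative. Then $W_\emptyset$ is a nonnegative combination of the matrices $Z_\pi$ and the differences in (7), (8) and (9), as required.

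For the last assertion, polynomial-time optimization over a polytope with $n$-bit vertices gives polynomial-time membership testing [9]. So $s=n^{O(1)}$ for each fixed $\epsilon$. □

## 4. Dimension Five

This section is included only to show that Theorem 3 does not extend to higher dimension, and we claim no novelty for it. The estimate is Roth's comparison of wide and narrow strips, as presented in [3]; see [10] for a related discrepancy bound.

Take the two-variable analogue of the parabola in [15],
$$R_N=\operatorname{conv}\{(u,v,u^2,uv,v^2):u,v\in\{1,\dots,N\}\}.$$
Linear optimization over $R_N$ is integer quadratic programming in the plane. It takes time polynomial in $\log N$ and the length of the objective [4].

**PROPOSITION 1.** $\operatorname{xc}(R_N)=\Omega(N^{1/3})$.

*Proof.* For a grid point $p=(u,v)$ and a line $\lambda=(a,b)\in[0,1]\times[-2N,N]$, put $d=v-au-b$. The inequality $d^2\ge0$ is linear and valid on $R_N$. By [18],
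$$d^2=\sum_{k\le r}\alpha_k(p)\beta_k(\lambda),\qquad \alpha_k,\beta_k\ge0,\quad r=\operatorname{xc}(R_N).$$
Triangulating the cone of valid inequalities makes the $\beta_k$ measurable.

Put $t=N^{1/5}$ and $\psi=t^{-1}1_{[t,2t]}-1_{[0,1]}$. The autocorrelation $\varphi$ of $\psi$ has integral zero. Both $\varphi$ and its antiderivative are bounded and supported on $[-2t,2t]$. For two grid points with difference $(u',v')$, the inner product of their functions $\psi(d)$ on $[0,1]\times\mathbb R$ is $\int_0^1\varphi(v'-au')\,da$. This is $O(1/(1+|u'|))$, and for each $u'$ it vanishes except for $O(t)$ values of $v'$. By Cauchy–Schwarz, any set $G$ of points and measurable set $H$ of lines satisfy
$$\sum_{p\in G}\int_H\psi(d)\,d\lambda=O\bigl(\sqrt{t\log N\,|G|\,|H|}\bigr). \tag{10}$$

Give the pairs with $t\le d\le2t$ density $1/t$. Their total mass is $N^2$, and the integral of $d^2$ over them is at least $t^2N^2$.

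Fix $k$, and let $G_i=\{2^i\le\alpha_k<2^{i+1}\}$ and $H_j=\{2^j\le\beta_k<2^{j+1}\}$. The products $G_i\times H_j$ with $i+j\le0$ contribute at most $4N^2$ to the integral of $\alpha_k\beta_k$. Those with $2^{i+j}>4t^2$ have no mass. The others contain no pair with $|d|\le1$, so (10) bounds their mass. For fixed $i+j$, Cauchy–Schwarz bounds their total mass by $O(\sqrt{tN^3\log N})$. Summing a geometric series gives
$$t^2N^2\le r\cdot O\bigl(N^2+t^2\sqrt{tN^3\log N}\bigr).$$
Hence $r=\Omega(N^{2/5}/\sqrt{\log N})$. □

## 5. Conclusion

A concave quadratic program with three negative eigenvalues depends on a four-dimensional shadow. We have shown that every family of $n$-bit 4-polytopes with polynomial-time linear optimization consists of shadows of linear programs of size $2^{o(n)}$. With one more dimension, size $2^{\Omega(n)}$ can be necessary. Our proof depends on the dimension through Lemma 2(b): in the three-dimensional boundary of a four-dimensional body, planar caps cannot cross.

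We have not estimated the rate in $o(n)$. It remains open whether the bounds in Theorems 2 and 3 can be made polynomial in $n$ and $s$ in dimension four. Theorem 2 also leaves open the fatness of 4-polytopes whose coordinates are very large compared with their number of vertices.
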